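\documentclass[onecolumn,aps,prb,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\TR}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Trc}{\mathrm{tr}\,}
\newcommand{\RMT}{\mathrm{RMT}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Spectral form factor to all orders on the early ramp:\\ random phase model with a delocalizing kick in the three Dyson classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the spectral form factor (SFF), $K(t)$, of a Floquet operator made of a fixed kick and independent uniform random phases, to all orders in the inverse Hilbert space dimension $1/\N$ and with proved error bounds. The results hold at each integer time with $2t\le\eps^{-c}$, where $\eps$ is the largest transition probability of the kick and $c>0$ is a small constant. This window ends well before the Heisenberg time. The error decays exponentially in $t$ when the transfer matrices of the kick have a singular value gap. In the absence of time reversal ($\TR$) symmetry, $K(t)=t$ up to this error, with no correction at any order in $1/\N$. For $\TR^2=\pm1$, $K(t)$ is the SFF of the circular ensemble plus a convergent series fixed by short-time data. The three terms $2t\mp2t^2/\N+2t^3/\N^2$ are universal. We calculate the first nonuniversal term and show that it grows with time for a kicked qubit chain. For almost all couplings of the fermionic chains with pairing studied by Kumar, Prosen and Roy, again with independent phases, the formulas hold from times of order $L^3$ to times exponential in the length $L$.
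\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Chaotic quantum systems are expected to share their spectral correlations with random matrix theory (RMT) \cite{BGS}. The spectral form factor (SFF) is the usual analytical test of this expectation. For systems with a classical limit, periodic orbit theory gives its linear ramp \cite{Berry}, the quadratic correction \cite{SR} and the whole series in time \cite{Muller}. Quantum graphs lead to the simpler setting of a fixed unitary matrix multiplied by random phases \cite{Tanner,BG}. There the second and third orders have been calculated \cite{BSW}, general diagrams have been studied for Fourier graphs \cite{Berk}, and supersymmetry gives the full RMT answer \cite{GA}. These derivations evaluate selected diagrams or saddle points, and do not bound the remainder at a given time. Rigorous mesoscopic results are available when the graph or its scattering matrices are themselves random \cite{MO}.

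For many-body systems without a classical limit, the ramp has been obtained at large local dimension \cite{CDC}, at self-dual points \cite{BKP}, and for a specially constructed static Hamiltonian \cite{Ippoliti}. Kos, Ljubotina and Prosen \cite{KLP} introduced the random phase approximation (RPA) for a kicked qubit chain and found two orders of the SFF. Roy and Prosen \cite{RP} expressed the leading order for a general kick through a doubly stochastic matrix $\M$. The work closest to ours is that of Kumar, Prosen and Roy \cite{KPR}. Within the RPA they obtained $K(t)\simeq 2t\mp2t^2/\N$ for $\TR^2=\pm1$, and $K(t)\simeq t$ with no quadratic term in the absence of $\TR$-symmetry. They summed four families of diagrams beyond the leading one and showed that the persistent nonuniversal (Type II) terms of these families cancel. The remaining diagrams were not estimated, and the higher orders were left open.

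Here we sum all diagrams of the same model. As in Ref.~\cite{KPR}, the phases are taken to be exactly independent. Let $\eps$ be the largest transition probability of the kick. Our results hold at every single time with $2t\le\eps^{-c}$, with no average over time and no limit $\N\to\infty$. The errors are exponentially small in $t$ if the transfer matrices of Sec.~\ref{Models} have a singular value gap. Under these conditions, the Type II terms cancel to all orders without $\TR$-symmetry. With $\TR$-symmetry they cancel far enough to make three orders universal, and a nonuniversal remainder survives. Its first term is
\begin{align}
\mp\frac{4t^2}{\N^3}\sum_{1\le j<t}\left[K(j)-K^{\RMT}(j)\right],\qquad \TR^2=\pm1 .
\end{align}
Thus the area of the short-time peak of the SFF leaves a lasting trace on the ramp. This is a time-domain counterpart of the correction that Kravtsov and Mirlin derived for disordered metals from the sigma model \cite{KM}.

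The proof has two main parts. First, we project onto traceless tensors, which removes the stationary mode of $\M$ from all diagrams at once. Traceless projections were used by Magee \cite{Magee} to exclude unwanted contractions in Haar integrals; see also Ref.~\cite{Traceless}. Second, we show that a diagram gains a power of $\eps$ proportional to its complexity. Here the bound of Mingo and Speicher \cite{MS} is not enough. We use two edge-disjoint spanning trees, a device familiar from random band matrices \cite{YYY}, and obtain the additional gain by exchanging edges between the trees.

Section~\ref{Models} defines the model and Sec.~\ref{Outline} states five theorems. The diagrams are constructed in Sec.~\ref{Rules} and estimated in Sec.~\ref{Bounds}. Sections~\ref{Proof1}--\ref{Correction} derive the SFF. Sections~\ref{Chains} and \ref{Higher} check the hypotheses for fermions in one and two dimensions, and Sec.~\ref{Conclusion} concludes. Two appendices contain a graph inequality and an algebraic computation.

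\section{Models and observables of interest}\label{Models}

We label the symmetry class by $\sigma=\TR^2=\pm1$, or by $\sigma=0$ in the absence of $\TR$-symmetry, and put $b=1+\sigma^2$. The Floquet operator on $\mathbb{C}^\N$ is
\begin{align}
U=VW,\qquad W=\sum_{a=1}^{\N'}w_aE_a ,
\end{align}
where the kick $V$ is a fixed unitary matrix and the $w_a$ are independent and uniform on the unit circle. For $\sigma=0,1$ we have $\N'=\N$, and $E_a$ projects onto a basis state. For $\sigma=-1$ we have $\N'=\N/2$, and $E_a$ projects onto a Kramers pair. We call $a$ a level. Let $Y=1$ for $\sigma=0,1$, and let $Y$ act as $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on each Kramers pair for $\sigma=-1$. For $\sigma=\pm1$, time reversal invariance means $V^T=Y^{-1}VY$.

Write $p_k=\Trc U^k$ for $k\in\mathbb{Z}$ and $\langle\cdots\rangle$ for the phase average. The SFF is $K_\sigma(t)=\langle|p_t|^2\rangle$ for $t\ge1$. The average over the circular ensemble of the same class and dimension is $\langle\cdots\rangle_\RMT$, with Kramers partners both counted in the trace. For $t\le\N/2$ its SFF is \cite[Eqs.~(45), (48), (49)]{Haake}
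\begin{align}
K_\sigma^\RMT(t)=bt-2\sigma t\sum_{i=1}^t\frac{1}{\N+\sigma(2i-1)} .
\label{KRMT}
\end{align}

The kick enters our error bounds through two numbers. The first is
\begin{align}
\eps=\max_{x,y}|V_{xy}|^2\ \ge\ 1/\N .
\end{align}
To define the second, let $\mathcal{D}(X)=\sum_aE_aXE_a$. On the range of $\mathcal{D}$, with the Hilbert--Schmidt inner product, set
\begin{align}
\M(X)=\mathcal{D}(VXV^\dagger),\qquad \M_0(X)=\frac{\Trc X}{\N}\,1,\qquad \M_\perp=\M-\M_0 .
\end{align}
For $\sigma=0,1$, $\M$ is the doubly stochastic matrix $|V_{xy}|^2$. For $\sigma=-1$ it also propagates the coherences within Kramers pairs. For $\sigma=0$ we need in addition the matrix $\tilde\M_{xy}=V_{xy}\bar V_{yx}$ of Ref.~\cite{KPR}. We define
\begin{align}
\Q=\begin{cases}\M_\perp,&\sigma=\pm1,\\ \M_\perp\oplus\tilde\M,&\sigma=0,\end{cases}
\qquad \lambda=\max\left(\|\Q\|,\tfrac12\right)\le 1 .
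\end{align}
Here $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the trace and Hilbert--Schmidt norms. For $\sigma=1$, $\|\Q\|$ is the modulus $|\lambda_1|$ of the subleading eigenvalue of $\M$.

A \emph{monomial} is a product $P=p_{k_1}\cdots p_{k_\ell}$ with all $k_i\ne0$ and $\sum_ik_i=0$. Its \emph{degree} $n$ is the sum of the positive $k_i$, and $\ell=\ell(P)$ is its number of factors. The constant $1$ has degree zero. Let $\mathcal{F}_m$ be the span of the monomials of degree at most $m$. Let $\Pi_m$ be the orthogonal projection onto $\mathcal{F}_m$ for the inner product $\langle \bar F F'\rangle_\RMT$. Then $\Pi_mP$ is a polynomial in the traces up to time $m$, and its coefficients do not depend on $V$.

Our main examples are the kicks $V=e^{-iH_1}$ of Ref.~\cite{KPR} on a ring of $L$ sites,
\begin{align}
H_1^{0}&=\sum_x\left(-Jc_x^\dagger c_{x+1}-ig\,c_x^\dagger c_{x+2}+\Delta c_x^\dagger c_{x+1}^\dagger+\Delta'c_x^\dagger c_{x+2}^\dagger\right)+h.c.,\label{spinless}\\
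H_1^{1/2}&=\sum_x\sum_{s,s'=\uparrow,\downarrow}\left(J_{ss'}c_{xs}^\dagger c_{x+1,s'}+\Delta_{ss'}c_{xs}^\dagger c_{x+1,s'}^\dagger\right)+h.c.,\label{spinful}
\end{align}
in the occupation number basis. Equation~(\ref{spinless}) has real couplings and is restricted to one parity sector. We use it with $g=\Delta'=0$ for $\sigma=1$, and with all four couplings for $\sigma=0$. Equation~(\ref{spinful}) is restricted to odd parity and gives $\sigma=-1$. Its matrices $J$ and $\Delta$ have the form $\left(\begin{smallmatrix}z&z'\\-\bar z'&\bar z\end{smallmatrix}\right)$.

We also use the qubit kick of Ref.~\cite{KLP}, $V=(e^{-ih\tau^x})^{\otimes L}$, where $0<h<\pi/4$ and $\tau^{x,y,z}$ are the Pauli matrices. Its matrix $\M$ is a tensor power, so that
\begin{align}
\sigma=1,\quad \N=2^L,\quad \eps=\cos^{2L}h,\quad \|\Q\|=\cos2h,\quad \|\Q^s\|_1=(1+\cos^s2h)^L-1\quad(s\ge1).
\label{qubit}
\end{align}

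\section{Outline of the Results}\label{Outline}

Fix $0<\vartheta<1$. The positive constants $c$ and $C$, and those implied by $\mathcal{O}$, depend only on $\vartheta$ unless stated otherwise. They may change from line to line. Since $\eps\ge1/\N$, the condition $2n\le\eps^{-c}$ makes $\N$ larger than any fixed power of $2n$ once $c$ is small.

\subsection{SFF to all orders}

The basic statement is that late traces depend on early traces in the same way as they do in RMT.

\stmt{Theorem 1} In each of the three classes, let $P$ be a monomial of degree $n$ with $\ell$ factors. If $2n\le\eps^{-c}$ and $0\le m<n$, then
\begin{align}
\left|\langle P\rangle-\langle\Pi_mP\rangle\right|\le(2n)^{C\ell}\,\N^{\ell/2}\,\lambda^{\vartheta m}.
\end{align}

\stmt{Theorem 2} In the absence of $\TR$-symmetry, if $2t\le\eps^{-c}$, then
\begin{align}
|K_0(t)-t|\le(2t)^C\N\lambda^{\vartheta t}.
\label{CUE}
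\end{align}
More generally, $\left|\langle|p_t|^{2k}\rangle-k!\,t^k\right|\le(2kt)^{Ck}\N^k\lambda^{\vartheta t}$ whenever $2kt\le\eps^{-c}$.

\stmt{Theorem 3} Let $\sigma=\pm1$, $2t\le\eps^{-c}$ and $0\le m<t$. Then
\begin{align}
K_\sigma(t)&=K_\sigma^\RMT(t)+\sum_{r\ge3}\delta K_r+\mathcal{O}\!\left((2t)^C\N\lambda^{\vartheta m}\right),\label{series}\\
\delta K_r&=\N^{-r}\sum_{P:\ 1\le\deg P\le m,\ \ell(P)<r}a_{P,r}\left(\langle P\rangle-\langle P\rangle_\RMT\right).
\end{align}
The numbers $a_{P,r}$ depend on $t,m,\sigma$ but not on $V$ or $\N$. Each is a finite sum of terms of Eq.~(\ref{Riesz}). Moreover,
\begin{align}
|\delta K_r|&\le\frac{(2t)^{Cr}}{\N}\left(\frac{\eps}{\N}\right)^{(r-1)/2},\label{size}\\
\delta K_3&=-\frac{4\sigma t^2}{\N^3}\sum_{j=1}^m\left[K_\sigma(j)-K_\sigma^\RMT(j)\right].\label{dK3}
\end{align}
In particular, taking $m=t-1$ and expanding Eq.~(\ref{KRMT}),
\begin{align}
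K_{\pm1}(t)=2t\mp\frac{2t^2}{\N}+\frac{2t^3}{\N^2}+\mathcal{O}\!\left((2t)^C\left[\frac{\eps}{\N^2}+\N\lambda^{\vartheta t}\right]\right).
\label{third}
\end{align}

If $\lambda<1$, the exponential errors fall below any prescribed power of $1/\N$ at a time of order $\ln\N/|\ln\lambda|$, provided this time lies in the window. One may fix $m$ at that scale. The kick then enters the series (\ref{series}) only through averages that do not depend on $t$.

\subsection{Leading-order SFF: Linear Ramp}

The linear ramp alone can appear earlier, on the scale of the Thouless time.

\stmt{Theorem 4} Let $\gamma>0$, $\eps\le\N^{-\gamma}$ and $2t\le\eps^{-c}$. In each class, with $C_\gamma,c_\gamma>0$ depending only on $\gamma$,
\begin{align}
|K_\sigma(t)-bt|\le(2t)^{C_\gamma}\left(\big\|\Q^{\lfloor c_\gamma t\rfloor}\big\|_1+1/\N\right).
\end{align}

\subsection{Fermionic models}

\stmt{Theorem 5} For Lebesgue almost every choice of couplings there is $c'>0$ such that the following holds for all large $L$.\\
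(a) For each of the three chains in Eqs.~(\ref{spinless}) and (\ref{spinful}), $\eps\le e^{-c'L}$ and $\lambda\le1-c'L^{-2}$.\\
(b) For number-conserving spinless fermions with real nearest-neighbor hopping $J$ on the half-filled $L\times L$ torus, $L$ even, $\eps\le e^{-c'L}$ and $\lambda\le1-c'L^{-8}$.
\medskip

Hence, for any fixed $M$, the term $(2t)^C\N\lambda^{\vartheta t}$ is below $\N^{-M}$ throughout a window $C'L^3\le t\le e^{c''L}$ in case (a), and $C'L^{10}\le t\le e^{c''L}$ in case (b). The constants depend on $M$, $\vartheta$ and the couplings. We have not optimized the powers of $L$.

\section{Rules to calculate $\langle P-\Pi_{n-1}P\rangle$}\label{Rules}

Throughout this section and the next, $P$ is a monomial of degree $n\ge1$ with $\ell$ factors, and $(2n)^2<\N$.

\subsection{Traceless part of a monomial}

Put $Z=WY$ and $S=Y^{-1}V$, so that $p_k=\Trc(ZS)^k$. Both matrices are unitary. For $\sigma=\pm1$ they satisfy $Z^T=\sigma Z$ and $S^T=\sigma S$.

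For $k>0$, draw a factor $p_k$ as a cycle of $k$ blue sites and a factor $p_{-k}$ as a cycle of $k$ red sites. There are $n$ sites of each color. Each site has a left and a right leg, which carry the two indices of $Z$ (blue) or $\bar Z$ (red). Let $\mathbf{Z}$ be the tensor product of these $2n$ matrices. An \emph{edge} joins the right leg of a site to the left leg of the next site and carries $S$ or $\bar S$. With $\omega_0$ the tensor product over all edges, $P=(\omega_0,\mathbf{Z})$, where $(\cdot,\cdot)$ contracts all indices.

A blue leg and a red leg form an \emph{admissible pair} $e$. For $\sigma=0$ we also require that they be both left legs or both right legs. Let
\begin{align}
\Omega_e=\frac1\N\sum_{x,y}|xx\rangle\langle yy|=\int G\otimes\bar G\,dG
\label{Omega}
\end{align}
act on these two legs, where $dG$ is Haar measure on the unitary group. This is a real orthogonal projection.

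A \emph{wiring} $\omega$ is a matching of all legs by strands, regarded as a tensor. A blue--blue strand carries $S$ and a red--red strand carries $\bar S$. For $\sigma=0$ such a strand runs from a right leg to a left leg. For $\sigma=\pm1$ its direction affects only a sign and is fixed arbitrarily. A \emph{mixed} strand joins an admissible pair and carries the identity.

If $e$ is a strand of $\omega$, then $\Omega_e\omega=\omega$. Otherwise $\Omega_e$ removes the two strands ending on $e$, joins the two legs of $e$, and joins the two loose ends. By unitarity of $S$ the result is $\pm\N^{-1}$ times a wiring. We call this operation a \emph{step}. There are two kinds:\\
(i) A \emph{cut} replaces a blue and a red strand by two mixed strands.\\
(ii) An \emph{exchange} replaces two mixed strands by two mixed strands, or one mixed and one single-colored strand by one of each.

On formal linear combinations of wirings write $\sum_e\Omega_e=D+B$. Here $D$ multiplies a wiring by its number of mixed strands, and $B$ is the sum of all steps. Every step produces a mixed strand, so we may define
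\begin{align}
\psi=\sum_{r\ge0}(-D^{-1}B)^r\omega_0=\sum_{r\ge0}\ \sum_{\mathbf{e}=(e_1,\dots,e_r)}c_{\mathbf{e}}\,\Omega_{e_r}\cdots\Omega_{e_1}\omega_0,\qquad |c_{\mathbf{e}}|\le1 .
\label{psi}
\end{align}
The inner sum runs over at most $(2n)^{2r}$ sequences of $r$ steps. Each term carries $\N^{-r}$, so the series converges.

\stmt{Lemma 1} $\Omega_e\psi=0$ for every admissible $e$, and $(\psi,\mathbf{Z})=P-\Pi_{n-1}P$.

\stmt{Proof} Since $D\omega_0=0$, Eq.~(\ref{psi}) gives $(D+B)\psi=0$. A tensor annihilated by a sum of orthogonal projections is annihilated by each of them.

Let $Z$ be any unitary matrix, with $Z^T=\sigma Z$ if $\sigma=\pm1$. The contraction $(\omega,\mathbf{Z})$ is a product over loops. Along a loop, red matrices act as the inverses of blue ones, up to sign. A loop with $i$ blue and $i'$ red sites therefore equals $\pm\Trc(ZS)^{i-i'}$. If $\omega$ has a mixed strand, the product is a multiple of a monomial of degree less than $n$. Thus $(\psi,\mathbf{Z})-P$ is a fixed element of $\mathcal{F}_{n-1}$.

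It remains to prove orthogonality to $\mathcal{F}_{n-1}$. Take $Z=G$ for $\sigma=0$ and $Z=GYG^T$ otherwise, with $G$ Haar distributed. Then $ZS$ has the spectrum of the circular ensemble. For $\sigma=\pm1$ this follows from the normal form $S=RY^{-1}R^T$ with $R$ unitary. Let $P'$ be a monomial of degree $n'<n$ with site tensor $\mathbf{Z}'$. The average of $\mathbf{Z}\otimes\mathbf{Z}'$ is invariant when a unitary matrix acts on all blue legs and its conjugate on all red legs (left legs only, if $\sigma=0$). By Schur--Weyl duality it is a sum of tensors in which these legs are matched, blue to red, by Kronecker deltas. Since $n>n'$, each matching contains an admissible pair of legs of $\mathbf{Z}$, and this annihilates $\psi$. Hence $\langle(\psi,\mathbf{Z})P'\rangle_\RMT=0$. The space $\mathcal{F}_{n-1}$ is closed under complex conjugation, so the lemma follows.\done

\subsection{Phase average}

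A joint cumulant of the variables $w_a,\bar w_a$ vanishes unless all levels agree and $w$ and $\bar w$ occur equally often. The moment--cumulant formula therefore gives
\begin{align}
\langle\mathbf{Z}\rangle=\sum_\pi\kappa_\pi\zeta_\pi,\qquad \zeta_\pi=\bigotimes_{\mathsf{b}\in\pi}\ \sum_a(E_aY)^{\otimes\mathsf{b}} .
\end{align}
Here $\pi$ runs over partitions of the $2n$ sites into blocks with equally many blue and red sites. This accounts for repeated levels of every multiplicity. The weight $\kappa_\pi$ is a product over blocks. A block of two sites, called a \emph{simple block}, has weight one. A block of $2j\ge4$ sites has weight at most $(2j)^{2j}\le(2n)^{4(j-1)}$ in modulus. So $|\kappa_\pi|\le(2n)^{4(n-|\pi|)}$, where $|\pi|$ is the number of blocks.

Call an edge \emph{regular} if its cycle has length at least three and both its ends lie in simple blocks. At most $4(n-|\pi|)$ sites lie in larger blocks, so
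\begin{align}
\#\{\text{irregular edges}\}\le8(n-|\pi|)+2\ell .
\label{irregular}
\end{align}
A \emph{double edge} consists of a regular blue edge and a regular red edge that join the same two blocks. An edge belongs to at most one double edge. Let $n-q$ be the number of double edges. Then $n-|\pi|\le q$.

There are at most $(2n)^{3(q+\ell)}$ partitions with a given $q$. To see this, match blue to red sites within each block. Mark the $q$ blue sites whose incoming edge is not doubled, and one site on each blue cycle. For each marked site record its position, its red partner, a direction along the red cycle, and the first blue site of its block. Following the double edges from the marked sites recovers $\pi$.

To each double edge attach the pair $e$ formed by the starting leg of its blue edge and the leg of its red edge in the same block. If $e$ is admissible, call it a \emph{centering pair}. These pairs are disjoint. Let $\Xi_\pi=\prod(1-\Omega_e)$ over all centering pairs. By Lemma 1, $\Xi_\pi\psi=\psi$. We obtain the exact expansion
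\begin{align}
\langle P-\Pi_{n-1}P\rangle=\sum_{\pi,\mathbf{e}}\kappa_\pi c_{\mathbf{e}}\,\mathcal{X}_{\pi,\mathbf{e}},\qquad
\mathcal{X}_{\pi,\mathbf{e}}=\left(\Xi_\pi\Omega_{e_r}\cdots\Omega_{e_1}\omega_0,\ \zeta_\pi\right).
\label{expansion}
\end{align}
The \emph{order} of the diagram $(\pi,\mathbf{e})$ is $u=q+r$. The counts above give
\begin{align}
\sum_{(\pi,\mathbf{e})\text{ of order }u}|\kappa_\pi c_{\mathbf{e}}|\le(2n)^{8u+3\ell}.
\label{count}
\end{align}

\subsection{Arcs}

A double edge is \emph{intact} if none of its four legs occurs in $\mathbf{e}$. At least $n-2u$ double edges are intact. A block between two intact double edges is \emph{inner}, except that on each closed chain of intact double edges we declare one block not to be inner. An \emph{arc} is a maximal chain of intact double edges through inner blocks. Its length is its number of double edges.

Only $\mathcal{O}(u+\ell)$ sites lie outside inner blocks. For $\sigma=-1$ we fix the index within the Kramers pair on every leg of these sites, at a total cost $C^{u+\ell}$. After summing over the inner blocks, every arc and every remaining strand is an $\N'\times\N'$ matrix in the levels of its ends.

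\stmt{Lemma 2} The matrix $A$ of an arc of length $s$ satisfies
\begin{align}
\|A\|\le\lambda^s,\qquad\|A\|_1\le\|\Q^s\|_1,\qquad|A_{aa'}|\le3\eps,\qquad\sum_a|A_{aa'}|\le2,\qquad\sum_{a'}|A_{aa'}|\le2 .
\end{align}
The last three bounds also hold if $\Xi_\pi$ is omitted.

\stmt{Proof} Along an arc the two colors run either always in the same direction or always in opposite directions. If $\sigma=0$ and they are opposite, there are no centering pairs and $A=\tilde\M^s$. The entries of $\tilde\M$ are at most $\eps$ in modulus. Its absolute row and column sums are at most one by the Cauchy--Schwarz inequality. The bounds follow in this case.

In all other cases the red product along the arc is, up to sign, the conjugate of the blue product $Y^{-1}VE_{a_1}V\cdots E_{a_{s-1}}V$. Regard a blue and a red index as the row and column of a matrix. Then $V$ acts by conjugation, an inner block acts as $\mathcal{D}$, and $\Omega_e$ acts as $\M_0$. The map $\M_0$ commutes with $\mathcal{D}$ and with unitary conjugations, and absorbs both. So $A$ is, up to sign, a submatrix of $\M_\perp^s=\M^s-\M_0$ in the basis of matrix units. Without $\Xi_\pi$ it is a submatrix of $\M^s$.

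Both $\M$ and its adjoint contract the trace norm, which gives the row and column sums. Also, $\M$ contracts the operator norm and maps a matrix unit to a matrix of norm at most $2\eps$. Together with $1/\N\le\eps$ this bounds the entries.\done

\section{Bounds on the diagrams}\label{Bounds}

The value of a graph with matrices on its edges is the sum, over all vertex labels, of the product of the matrix elements. The constants in Lemmas 3 and 4 are absolute.

\subsection{Decay in time}

We use the following result \cite[Theorem 6]{MS}. Consider a graph, possibly with loops and multiple edges, carrying $\N'\times\N'$ matrices. Contract its two-edge-connected components to obtain a forest. Then the modulus of the value is at most $(\N')^{\mathfrak r}$ times the product of the operator norms. Each isolated vertex of the forest contributes $1$ to $\mathfrak r$, and each leaf of a nontrivial tree contributes $1/2$.

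\stmt{Lemma 3} $|\mathcal{X}_{\pi,\mathbf{e}}|\le C^{u+\ell}\N^{\ell/2}\lambda^n$. If $\ell=2$ and the diagram has an arc of length $s$, then also $|\mathcal{X}_{\pi,\mathbf{e}}|\le C^{u+1}\|\Q^s\|_1$.

\stmt{Proof} Expand the at most $2r$ factors of $\Xi_\pi$ that belong to double edges which are not intact. Write each projection outside the arcs as the Haar integral (\ref{Omega}). For fixed integration variables, every edge outside the arcs still joins its original sites and carries a unitary matrix, or a submatrix of one if $\sigma=-1$.

Treat each arc as one edge. The resulting graph has no bridge, because each edge lies on a closed trail that comes from a blue or a red cycle. Each component contains cycles of both colors, so there are at most $\ell/2$ components. The quoted theorem gives $\N^{\ell/2}\lambda^{n-2u}$, and $\lambda^{-2u}\le4^u$.

For $\ell=2$ the graph is connected. Expand the chosen arc in its singular value decomposition. A term $xy^T$ with unit vectors $x,y$ can be replaced by two pendant edges carrying $x\mathbf{1}^T/\N'$ and $\mathbf{1}y^T/\N'$, where $\mathbf{1}$ is the all-ones vector. Each has norm $(\N')^{-1/2}$. The two new vertices are the only leaves of the forest, because any other leaf would give a bridge of the original graph. So $\mathfrak r=1$ and the term has modulus at most one. Summing the singular values proves the claim.\done

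\subsection{Smallness in the order of the diagram}

\stmt{Lemma 4} There is an absolute constant $c_0>0$ such that
\begin{align}
|\mathcal{X}_{\pi,\mathbf{e}}|\le C^{u+\ell}(\N\eps)^{\ell/2}\,\eps^{\max(0,\,c_0u-\ell)} .
\end{align}
The same bound holds for $(\omega_0,\zeta_\pi)$, with $u=q$.

\stmt{Proof} If a centering pair is a strand of the wiring reached after the $r$ steps of $\mathbf{e}$, the diagram vanishes. Assume this does not happen. Expand again the factors of $\Xi_\pi$ outside the arcs. Each of the at most $4^r$ terms is $\pm\N^{-k-j}$ times a wiring $\omega'$ with centered arcs. The wiring is reached by $k$ cuts and $j$ exchanges, with $r\le k+j\le3r$. We bound one such term.

A mixed strand forces the levels at its two ends to agree. Identify the blocks joined by mixed strands of $\omega'$, and let $v$ be the number of resulting classes. Put
\begin{align}
d=n-v+j\ \ge\ n-|\pi|\ \ge\ 0 .
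\end{align}

\noindent\textbf{Step 1}: \emph{The number of steps is controlled by $d$.} At least $r-j$ of the first $r$ steps are cuts. Call such a cut clean if it removes two original regular edges and its two mixed strands are never removed later. Only exchanges remove mixed strands or create single-colored ones. An exchange therefore spoils at most two cuts, and an irregular edge spoils at most one.

Suppose that each of the two strands of a clean cut stayed inside a block. Then the removed edges would form a double edge whose centering pair is a strand, which we have excluded. So every clean cut supplies a mixed strand between two different simple blocks. A simple block has four legs. Hence $y$ such strands meet at least $y/2$ blocks, each lying in a class of two or more blocks, and $|\pi|-v\ge y/4$. With Eq.~(\ref{irregular}) this gives
\begin{align}
r\le3j+8(n-|\pi|)+2\ell+4(|\pi|-v)\le8d+2\ell .
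\label{rbound}
\end{align}

\noindent\textbf{Step 2}: \emph{Two spanning trees.} Form a graph $\Gamma$ whose vertices are the classes other than inner blocks. Its edges are the single-colored strands outside the arcs, together with one blue and one red edge for each arc. On the latter two we place matrices with entries of modulus $|A_{aa'}/3|^{1/2}$ whose entrywise product is $A/3$. The factors $3$ cost $C^{u+\ell}$. By Lemma 2, all matrices on $\Gamma$ have entries at most $\sqrt\eps$, and rows and columns of Euclidean norm at most one. Those that do not come from arcs also have operator norm at most one. For each color, the number of edges minus the number of vertices is $n-k-v$.

In $\omega'$, the sites and strands of one color form $k$ paths and some closed loops. Initially there are $\ell$ single-colored loops. A cut creates no new one, and an exchange creates at most one. Every vertex of $\Gamma$ contains sites of both colors. So the blue and red spanning subgraphs of $\Gamma$ have together
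\begin{align}
f\le\ell+2k+j
\end{align}
components. Choose a spanning tree in each component. Join each of these trees to a new root vertex, which has a single label, by an edge with constant entries $\N^{-1/2}$. This divides the value by $\N^{f/2}$. We now have edge-disjoint spanning trees $T_1$ (blue) and $T_2$ (red). The number of \emph{spare} edges, which lie in neither tree, is
\begin{align}
z=2(n-k-v)+f\le2d+\ell .
\end{align}

\noindent\textbf{Step 3}: \emph{Exchanging edges to create leaves.} Call a vertex of $\Gamma$ plain if it is a simple block, its four original edges are regular and were never removed, and it meets no spare edge or root edge. Equations~(\ref{irregular}) and (\ref{rbound}) show that there are $\mathcal{O}(d+\ell)$ irregular, removed, spare and root edges. Consequently, all but $\mathcal{O}(d+\ell)$ of the $q$ red edges that are not doubled join two plain vertices.

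No other edge of $\Gamma$ is parallel to such an edge. Indeed, a parallel blue edge outside the arcs would make it a double edge. A parallel red edge, including the red half of an arc, would close a red cycle and force a spare edge.

Choose a maximal set $I$ of these red edges such that the ends of different members are distinct and nonadjacent. Plain vertices have degree four, so each member excludes at most $16$ candidates. Therefore
\begin{align}
q\le16|I|+\mathcal{O}(d+\ell).
\label{qbound}
\end{align}

The multiple exchange theorem \cite{Greene} states that for bases $T_1,T_2$ of a matroid and any $I\subset T_2$ there is $I'\subset T_1$ such that
\begin{align}
T_1'=(T_1\setminus I')\cup I,\qquad T_2'=(T_2\setminus I)\cup I'
\end{align}
are both bases. We apply it to our spanning trees. They are disjoint, so $|I'|=|I|$, and $T_1',T_2'$ are again disjoint. Each edge of $I'$ meets at most one of the $2|I|$ ends of $I$. At least $|I|$ ends thus meet no edge of $I'$. Keeping at most one of them for each edge of $I$, we get a set $\Lambda$ of pairwise nonadjacent vertices with $|\Lambda|\ge|I|/2$.

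Every vertex of $\Lambda$ has three edges in $T_1'$ and one in $T_2'$. If an arc ends there, its red half is the edge in $T_2'$, and its blue half is parallel to that edge. All hypotheses of Lemma 6 in App.~\ref{AppTrees} hold with $\delta=\sqrt\eps$.

\noindent\textbf{Step 4}: \emph{Power counting.} By Lemma 6, apart from the factor $C^{u+\ell}$, the term is at most
\begin{align}
\N^{-k-j+f/2}\,\eps^{z/2+|I|/8}
=\N^{-k-j}(\N\eps)^{f/2}\eps^{n-k-v+|I|/8}
\le(\N\eps)^{\ell/2}\,\eps^{d+|I|/8}.
\end{align}
We used $f\le\ell+2k+j$ and $\N\eps\ge1$. Equations~(\ref{rbound}) and (\ref{qbound}) give $u\le C(\ell+d+|I|)$. Hence $d+|I|/8\ge c_0u-\ell$ for a small absolute $c_0$. For $(\omega_0,\zeta_\pi)$ the same proof applies with $r=k=j=0$.\done

\subsection{Sum over diagrams}

Take the geometric mean of Lemmas 3 and 4 with weights $\vartheta$ and $1-\vartheta$, and insert it in Eqs.~(\ref{expansion}) and (\ref{count}). Apart from the common factor $\N^{\ell/2}\lambda^{\vartheta n}$, the orders $u\le1+\ell/c_0$ contribute at most $(2n)^{C\ell}$. Beyond these, successive orders decrease by a factor $C(2n)^8\eps^{(1-\vartheta)c_0}$. This factor is at most $1/2$ when $2n\le\eps^{-c}$ and $c$ is small. Therefore
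\begin{align}
|\langle P-\Pi_{n-1}P\rangle|\le(2n)^{C\ell}\N^{\ell/2}\lambda^{\vartheta n}.
\label{top}
\end{align}
The same summation, applied to $\langle P\rangle=\sum_\pi\kappa_\pi(\omega_0,\zeta_\pi)$ with Lemma 4 alone, gives
\begin{align}
|\langle P\rangle|\le(2n)^{C\ell}(\N\eps)^{\ell/2}.
\label{moment}
\end{align}

\section{Proof of Theorem 1}\label{Proof1}

We compute $\Pi_m$ from Dyson's Brownian motion \cite{Dyson}, whose action on traces is also used in Ref.~\cite{Webb}. Let $\beta=1,2,4$ for $\sigma=1,0,-1$. The operator
\begin{align}
\mathcal{L}=\sum_i\partial_i^2+\frac\beta2\sum_{i\ne j}\cot\left(\frac{\phi_i-\phi_j}{2}\right)\partial_i
\end{align}
on the $\N'$ distinct eigenphases is symmetric for the circular weight $\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^\beta$. Put $\mathcal{H}=-2\mathcal{L}$ for $\sigma=1$ and $\mathcal{H}=-\mathcal{L}$ otherwise. With $z_i=e^{i\phi_i}$, $s_k=\sum_iz_i^k$ and $k>0$, one has
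\begin{align}
\sum_{i\ne j}\frac{z_i+z_j}{z_i-z_j}z_i^k=(\N'-k)s_k+\sum_{x=1}^{k-1}s_xs_{k-x}.
\end{align}
Since $p_k=(\N/\N')s_k$, the product rule gives, for $P=p_{k_1}\cdots p_{k_\ell}$ of degree $n$,
\begin{align}
\mathcal{H}P=2n\N P+\sigma\sum_ik_i^2\,P+\sum_i|k_i|\sum_{\substack{x+y=k_i\\ xy>0}}\frac{p_xp_y}{p_{k_i}}P+2b\sum_{i<j}k_ik_j\frac{p_{k_i+k_j}}{p_{k_i}p_{k_j}}P,
\label{H}
\end{align}
where $p_0=\N$. Write $\mathcal{H}/\N=\mathcal{E}+\mathcal{B}$ with $\mathcal{E}P=2\deg(P)P$. The operator $\mathcal{B}$ consists of four moves. A \emph{diagonal} move has weight $\sigma/\N$ and a \emph{split} has weight $1/\N$. A \emph{join}, with $k_i+k_j\ne0$, has weight $b/\N$. An \emph{annihilation}, with $k_i+k_j=0$, has weight $b$. No move raises the degree.

For $\N'\ge2n$ the functions $p_{\pm1},\dots,p_{\pm n}$ are algebraically independent, because their Jacobian has full rank at generic points. The monomials are thus a basis of $\mathcal{F}_n$. For $1\le\rho\le\N$ define the norm $\|\sum_Pc_PP\|_{(\rho)}=\sum_P|c_P|\rho^{\ell(P)}$. Equation~(\ref{H}) gives
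\begin{align}
\|\mathcal{B}\|_{(\rho)}\le12n^2\max(\rho/\N,\rho^{-2})\quad\text{on }\mathcal{F}_n .
\end{align}

\stmt{Lemma 5} Let $m<n$ and $(2n)^8\le\rho\le\N/(2n)^8$. Let $\mathcal{C}$ be the boundary of the rectangle $-1\le\mathrm{Re}\,z\le2m+1$, $|\mathrm{Im}\,z|\le1$. On $\mathcal{F}_n$,
\begin{align}
\Pi_m=\frac1{2\pi i}\oint_{\mathcal{C}}\sum_{y\ge0}(z-\mathcal{E})^{-1}\left[\mathcal{B}(z-\mathcal{E})^{-1}\right]^ydz .
\label{Riesz}
\end{align}
Moreover, $\|\Pi_mP\|_{(\rho)}\le\frac12\|P\|_{(\rho)}$ for every monomial with $m<\deg P\le n$.

\stmt{Proof} We have $\|\mathcal{B}\|_{(\rho)}\le1/(20n)$. On $\mathcal{C}$, which has length at most $8n$, we have $\|(z-\mathcal{E})^{-1}\|_{(\rho)}\le1$. The integral is therefore a spectral projection of $\mathcal{H}/\N$. It lies within distance $1/2$ of its $y=0$ term, which is truncation at degree $m$. In particular its rank is $\dim\mathcal{F}_m$. It is the identity on the invariant subspace $\mathcal{F}_m$, since the spectrum there lies inside $\mathcal{C}$. It is an orthogonal projection because $\mathcal{H}$ is symmetric. So it equals $\Pi_m$.\done

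\stmt{Proof of Theorem 1} Take $\rho=(2n)^C\sqrt\N$, with $C\ge8$ as in Eq.~(\ref{top}). Decrease $c$ so that Lemma 5 applies. The functional $\varphi(F)=\langle F-\Pi_mF\rangle$ on $\mathcal{F}_n$ vanishes on $\mathcal{F}_m$. For a monomial $P'$ of degree $n'$ with $m<n'\le n$,
\begin{align}
\varphi(P')=\langle P'-\Pi_{n'-1}P'\rangle+\varphi(\Pi_{n'-1}P').
\end{align}
By Eq.~(\ref{top}) and Lemma 5, the dual norm of $\varphi$ satisfies $\|\varphi\|\le\lambda^{\vartheta m}+\frac12\|\varphi\|$. Hence $|\varphi(P)|\le2\lambda^{\vartheta m}\rho^\ell$.\done

\section{Exact cancellation of nonuniversal terms}\label{Cancel}

\subsection{Absence of $\TR$-symmetry}

\stmt{Proof of Theorem 2} For Haar unitary matrices \cite{DE},
\begin{align}
\Big\langle\prod_{j\ge1}p_j^{x_j}p_{-j}^{y_j}\Big\rangle_\RMT=\prod_j\delta_{x_j,y_j}\,j^{x_j}x_j!\qquad\text{if }\ \N\ge\max\Big(\sum_jjx_j,\sum_jjy_j\Big).
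\end{align}
A monomial of degree less than $t$ contains no factor $p_{\pm t}$. For $\N\ge(k+1)t$ it is therefore orthogonal to $|p_t|^{2k}-k!\,t^k$. This means
\begin{align}
\Pi_m|p_t|^{2k}=k!\,t^k\qquad(\sigma=0,\ m<t).
\label{PiCUE}
\end{align}
Apply Theorem 1 with $m=t-1$, and use $\lambda\ge1/2$.\done

\subsection{$\TR^2=\pm1$}

\stmt{Proof of Theorem 3, apart from Eq.~(\ref{dK3})} Apply Eq.~(\ref{Riesz}) to $|p_t|^2$ and collect powers of $\N$:
\begin{align}
\Pi_m|p_t|^2=\sum_{r\ge0}\N^{-r}\sum_{\deg P\le m}a_{P,r}P .
\label{apr}
\end{align}
Consider a sequence of $n_d$ diagonal moves, $n_s$ splits, $n_j$ joins and $n_a$ annihilations that ends in $P$. It contributes $\sigma^{n_d}b^{n_j+n_a}\N^{-r}$ times a number independent of $\sigma$, $b$ and $\N$. Here $r=n_d+n_s+n_j$ and $\ell(P)=2+n_s-n_j-2n_a$, so that
\begin{align}
r=\ell(P)-2+2(n_j+n_a)+n_d .
\label{euler}
\end{align}
The degree has to drop from $t$ to at most $m$, so $n_j+n_a\ge1$.

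Fix $P\ne1$ and $r$. By Eq.~(\ref{euler}), all sequences with $n_d=0$ carry the same power of $b$. Their sum is thus a multiple of $a_{P,r}$ for the class $\sigma=0$. That coefficient vanishes, because Eq.~(\ref{PiCUE}) holds for all large $\N$. Only sequences with $n_d\ge1$ remain, and hence
\begin{align}
a_{P,r}=0\qquad\text{for }P\ne1,\ r\le\ell(P).
\end{align}
A nonconstant monomial has at least two factors, so such monomials first appear at $r=3$.

Since $n_a\le1+r/2$, a sequence of order $r$ has at most $1+3r/2$ moves. The numerical coefficients of one move sum to at most $12t^2$ in modulus. It follows that $\sum_P|a_{P,r}|\le(2t)^{Cr}$ for $r\ge1$.

The RMT average of Eq.~(\ref{apr}) is $K_\sigma^\RMT(t)$. Subtracting it from the phase average removes the constant term, and Theorem 1 gives Eq.~(\ref{series}). Finally, Lemma 5 with $m=0$ and $\rho=(2t)^8$ gives $|\langle P\rangle_\RMT|\le(2t)^{8\ell(P)}$. Together with Eq.~(\ref{moment}) and $\ell(P)\le r-1$, this proves Eq.~(\ref{size}).\done

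\section{Leading-order SFF: Linear Ramp}\label{Ramp}

\stmt{Proof of Theorem 4} Section~\ref{Cancel} and Eq.~(\ref{KRMT}) show that $\langle\Pi_{t-1}|p_t|^2\rangle=bt+\mathcal{O}((2t)^C/\N)$, with absolute constants. It remains to bound the sum (\ref{expansion}) for $P=|p_t|^2$.

Let $u_0=\lceil(2+2/\gamma)/c_0\rceil$, so that $\eps^{c_0u_0-2}\le\N^{-2}$. By Lemma 4 and Eq.~(\ref{count}), the orders $u>u_0$ contribute at most $(2t)^{C_\gamma}/\N$. A diagram of order at most $u_0$ has at least $t-2u_0$ intact double edges, which form at most $2u_0+1$ arcs. For $t\ge4u_0$ one of these arcs has length at least $c_\gamma t$, where $c_\gamma=1/(4u_0+2)$. The second part of Lemma 3 then gives the claim, because $\|\Q^s\|_1$ does not increase with $s$. For $t<4u_0$ we have $\|\Q^{\lfloor c_\gamma t\rfloor}\|_1=\|\Q^0\|_1\ge\N$, and the first part of Lemma 3 suffices.\done

For the qubit kick, Eq.~(\ref{qubit}) now gives $K_1(t)-2t\to0$ as $L\to\infty$, uniformly for $C_h\ln L\le t\le e^{c_hL}$, with constants depending on $h$. This proves the logarithmic Thouless time of Ref.~\cite{KLP} as an upper bound.

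\section{First nonuniversal correction}\label{Correction}

\stmt{Proof of Eq.~(\ref{dK3})} At $r=3$ the only nonconstant monomials are $P=|p_j|^2$ with $1\le j\le m$. Equation~(\ref{euler}) forces $n_d=1$ and $n_j+n_a=1$. We therefore need the part of Eq.~(\ref{Riesz}) that is linear in $b$. We treat $b$ as a free parameter in $[-2,2]$. The contour integral still converges and commutes with $\mathcal{H}$. At $b=0$ it is truncation at degree $m$, because $\mathcal{H}$ then preserves the degree.

Put $k=t-j$. Let $\mu=2$ if $k\ne j$ and $\mu=1$ if $k=j$. Define
\begin{align}
F_0=|p_t|^2,\qquad F_1=\mu\,p_jp_kp_{-t},\qquad F_2=\mu^2|p_jp_k|^2 .
\end{align}
No split produces $|p_j|^2$. So the single join or annihilation must produce it directly, from $F_1$, $\bar F_1$ or $F_2$. The only other monomial met on the way is $F_0$.

Let $x_i$ be the coefficient of $b\,|p_j|^2$ in $\Pi_mF_i$, and put $\eta_k=k(\N+\sigma k)$. The coefficient for $\bar F_1$ is also $x_1$. Comparing coefficients of $b\,|p_j|^2$ in $\Pi_m\mathcal{H}F_i=\mathcal{H}\Pi_mF_i$ gives
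\begin{align}
2\eta_tx_0+2tx_1&=2\eta_jx_0,\notag\\
(\eta_j+\eta_k+\eta_t)x_1+tx_2-4tk&=2\eta_jx_1,\notag\\
2(\eta_j+\eta_k)x_2-8k^2\N&=2\eta_jx_2 .
\end{align}
Using $\eta_t-\eta_j=k[\N+\sigma(t+j)]$ and $\eta_k+\eta_t-\eta_j=2k(\N+\sigma t)$, we find
\begin{align}
x_2=\frac{4k\N}{\N+\sigma k},\qquad
x_1=\frac{2\sigma tk}{(\N+\sigma k)(\N+\sigma t)},\qquad
x_0=\frac{-2\sigma t^2}{(\N+\sigma k)(\N+\sigma t)[\N+\sigma(t+j)]}.
\end{align}
With $b=2$, the coefficient of $\N^{-3}$ in $bx_0$ is $a_{|p_j|^2,3}=-4\sigma t^2$. This completes the proof of Theorem 3.\done

This term does not vanish in general. For the qubit kick, $K_1(1)=\sum_x|V_{xx}|^2=\N\eps=(2\cos^2h)^L$ is exponentially large. Since $K_1(j)\ge0$ and $K_1^\RMT(j)\le2j$, the sum in Eq.~(\ref{dK3}) with $m=t-1$ is at least $\N\eps-t^2$. Equations~(\ref{series}) and (\ref{size}) then give, for large $L$ and suitable constants,
\begin{align}
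K_1(t)-K_1^\RMT(t)\le-\frac{3t^2\eps}{\N^2},\qquad C_hL\le t\le e^{c_hL}.
\end{align}
Thus the cancellation of Type II terms found at second order in Ref.~\cite{KPR} does not continue to all orders when $\TR^2=1$.

\section{Fermionic chains}\label{Chains}

We now prove Theorem 5(a). In this section and the next, constants may depend on the couplings. The kick acts linearly on the fermion modes,
\begin{align}
V^\dagger c_\mu V=\sum_\nu\left(u_{\mu\nu}c_\nu+v_{\mu\nu}c_\nu^\dagger\right),\qquad\sum_\nu\left(|u_{\mu\nu}|^2+|v_{\mu\nu}|^2\right)=1 .
\end{align}
The coefficients are translation invariant. At fixed distance they converge, as $L\to\infty$, to real-analytic functions of the couplings, as the exponential series shows. Consider a polynomial in finitely many coefficients and their conjugates. If its limit is not identically zero, then it is bounded away from zero for almost all couplings and all large $L$. We say that it is \emph{generically} nonzero.

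\subsection{Transition probabilities}

Let $|\underline n\rangle$ and $|\underline n'\rangle$ be basis states with $V_{\underline n\,\underline n'}\ne0$. By the Bloch--Messiah normal form \cite{BM}, up to a phase,
\begin{align}
V|\underline n'\rangle=\prod_k\left(\cos\alpha_k+\sin\alpha_k\,f_{2k-1}^\dagger f_{2k}^\dagger\right)|\underline n\rangle ,
\end{align}
where the $f$'s are a unitary recombination of the annihilators of $|\underline n\rangle$. Thus $|V_{\underline n\,\underline n'}|^2=\prod_k\cos^2\alpha_k\le\exp(-\sum_k\sin^2\alpha_k)$. The quantity $2\sum_k\sin^2\alpha_k$ is the expected number of modes whose occupation in $V|\underline n'\rangle$ differs from $\underline n$. Computing this expectation directly gives
\begin{align}
|V_{\underline n\,\underline n'}|^2\le\exp\Bigg[-\frac12\sum_{\mu,\nu:\,n_\mu\ne n'_\nu}|u_{\mu\nu}|^2-\frac12\sum_{\mu,\nu:\,n_\mu=n'_\nu}|v_{\mu\nu}|^2\Bigg].
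\label{overlap}
\end{align}
For modes on neighboring sites, $u_{\mu\nu}$ and $v_{\mu\nu}$ are both nonzero at first order in the couplings. Each bond therefore generically contributes a fixed amount to the exponent, and $\eps\le e^{-c'L}$.

\subsection{Gap of $\M$}

Let $X=\mathcal{D}(X)$ be traceless and write $VXV^\dagger=\M(X)+R$. Then $\|R\|_2^2=\|X\|_2^2-\|\M(X)\|_2^2$. The total occupation $\hat n_x$ of a site is constant on each level. It therefore commutes with $X$ and $\M(X)$. For $A_x=V^\dagger\hat n_xV$ we obtain
\begin{align}
\|[A_x,X]\|_2=\|[\hat n_x,R]\|_2\le2\|R\|_2 .
\label{comm}
\end{align}

The operator $A_x$ is quadratic in the fermions. Let $A_x^\pm$ be its part that changes $(\hat n_x,\hat n_{x+1})$ by $(+1,\pm1)$. These parts and their adjoints are Fourier components of $A_x$ under conjugation by $\exp(i\sum_y\phi_y\hat n_y)$, which fixes $X$. They obey the same commutator bound.

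To first order in the couplings, $A_x^-$ and $A_x^+$ are $-i$ times the hopping and pairing terms on the bond $(x,x+1)$. Appendix~\ref{AppAlg} gives couplings for which these terms on two consecutive bonds, with their adjoints, generate all even operators on the three sites. Generation is witnessed by a nonzero determinant of finitely many words. That determinant is the lowest-order term of the corresponding determinant for $A_x^\pm$ and $A_{x+1}^\pm$, which is therefore generically nonzero.

Order the Majorana operators $\gamma_i$ along the chain. Each $\gamma_i\gamma_{i+1}$ is then a polynomial of bounded degree, with bounded coefficients, in operators that obey Eq.~(\ref{comm}). So $\|[\gamma_i\gamma_{i+1},X]\|_2\le C\|R\|_2$. Every even Majorana monomial $O$ is, up to a phase, a product of at most $4L$ such factors. Hence $\|X-OXO^\dagger\|_2\le CL\|R\|_2$.

The even operators act irreducibly on a parity sector, so the average of $OXO^\dagger$ over all $O$ is $\M_0(X)=0$. It follows that $\|X\|_2\le CL\|R\|_2$, and $\|\M_\perp\|\le1-c'L^{-2}$.

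\subsection{Gap of $\tilde\M$ in the absence of $\TR$-symmetry}

For diagonal $X$ write $VX\bar V=\tilde\M X+R$, with $R$ off-diagonal. Again $\|R\|_2^2=\|X\|_2^2-\|\tilde\M X\|_2^2$. Let $\tilde A_x=\bar V\hat n_xV^T$, which is $A_x$ with $g$ replaced by $-g$. Since $A_xX-X\tilde A_x=V^\dagger[\hat n_x,R]V^T$,
\begin{align}
\sum_{a,a'}\left|(A_x)_{aa'}X_{a'}-X_a(\tilde A_x)_{aa'}\right|^2\le\|R\|_2^2 .
\label{twist}
\end{align}

Let $a_1,a_2,a_3$ agree outside the sites $1,2,3$, and let $a_i$ have site $i$ as the only occupied one of these three. The product $(A_1)_{a_1a_2}(A_2)_{a_2a_3}(A_3)_{a_3a_1}$ does not depend on the other sites. It equals $-J^2g$ at lowest order, whereas the same product for $\tilde A$ equals $+J^2g$. Their difference is generically nonzero. Using Eq.~(\ref{twist}) on the three sides of this triangle gives $\sum_{a_1}|X_{a_1}|^2\le C\|R\|_2^2$.

Any basis state can be brought to the form $a_1$ by flipping both occupations on some of the bonds $(1,2)$, $(2,3)$, $(3,4)$. The matrix element of $\tilde A_x$ for a flip on $(x,x+1)$ is generically nonzero. At most three further uses of Eq.~(\ref{twist}) give $\|X\|_2\le C\|R\|_2$. So $\|\tilde\M\|\le1-c'$, and Theorem 5(a) is proved.\done

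\section{Higher Dimensions}\label{Higher}

In two dimensions, $\eps$ is exponentially small even without pairing.

\stmt{Proof of Theorem 5(b)} A half-filled configuration has at least $L$ bonds with unequal occupations. This is clear if all rows, or all columns, are nonconstant. Otherwise there are a constant row and a constant column, necessarily with the same occupation. Each of the $L^2/2$ sites with the other occupation then lies on a nonconstant row and a nonconstant column. The numbers of such rows and columns have product at least $L^2/2$, so their sum is at least $L$.

Now $v_{\mu\nu}=0$, while $u_{yy}$ and $u_{xy}$ are generically nonzero for neighbors $x,y$. If $n_x\ne n_y$, then $n'_y$ differs from one of them. Equation~(\ref{overlap}) therefore gives $\eps\le e^{-c'L}$.

The matrix element of $A_x$ for a hop across the bond $(x,y)$ has modulus $|u_{xx}u_{xy}|$. By Eq.~(\ref{comm}), transposing two neighboring sites changes a diagonal traceless $X$ by at most $C\|R\|_2$ in norm. Every permutation of the sites is a product of at most $L^4$ such transpositions, and the average of $X$ over all permutations is zero. Hence $\|X\|_2\le CL^4\|R\|_2$ and $\lambda\le1-c'L^{-8}$.\done

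\section{Conclusion}\label{Conclusion}

For independent random phases, a kick with $\lambda<1$, and times with $2t\le\eps^{-c}$, we have replaced the two-order calculation of Ref.~\cite{KPR} by formulas valid to all orders, with an error that decays exponentially in time. Without $\TR$-symmetry the ramp is exactly linear up to that error. With $\TR$-symmetry three orders are universal, and the short-time peak of the SFF determines the first deviation from the circular ensemble.

The results have three limitations. The constant $c$ is small, so the window does not reach the Heisenberg time. Number-conserving chains in one dimension at fixed hopping are not covered, because states with few domain walls prevent the bound (\ref{overlap}) from making $\eps$ small. Finally, independence of the phases is part of our model, and we have not derived it from an interacting Hamiltonian.

\appendix

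\section{A bound for graphs with two disjoint spanning trees}\label{AppTrees}

\stmt{Lemma 6} Consider a finite graph in which each vertex has a finite set of labels, and one vertex, the root, has a single label. Suppose that every edge matrix has entries of modulus at most $\delta\le1$, and rows and columns of Euclidean norm at most one. Let $T_1,T_2$ be edge-disjoint spanning trees, and let $z$ be the number of other edges. Let $\Lambda$ be a set of pairwise nonadjacent vertices, other than the root, such that for each $a\in\Lambda$:\\
(i) exactly four edges meet $a$, three in $T_1$ and one in $T_2$;\\
(ii) every $T_1$-edge at $a$ that is not parallel to its $T_2$-edge has operator norm at most one.\\
Then the value of the graph has modulus at most $\delta^{z+|\Lambda|/2}$.

\stmt{Proof} Order the children of each vertex of the rooted tree $T_1$, and list the vertices in depth-first preorder. Reversing the order of the children everywhere gives a second list. Each $a\in\Lambda$ has two children, and one neighbor $a^*$ in $T_2$. Call $a$ good for a list if $a^*$ strictly precedes the later child of $a$.

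Every $a\in\Lambda$ is good for at least one list. If $a^*$ is an ancestor of $a$, both lists work. If it is a descendant, use the list that visits its branch first. Otherwise $a^*$ precedes $a$ in one of the two lists. We fix a list whose set $\Lambda'$ of good vertices has $|\Lambda'|\ge|\Lambda|/2$.

We build a function $\Phi$ of the labels, starting from $\Phi=1$ at the root and adding vertices in the listed order. Let $x$ be the next vertex and $a$ its parent. Unless $a\in\Lambda'$ and $x$ is its later child, multiply $\Phi$ by the matrix element of the $T_1$-edge $ax$. This does not increase the $\ell^2$ norm, by the bound on rows and columns.

If $a\in\Lambda'$ and $x$ is its later child, first multiply by the matrix element of the $T_2$-edge $aa^*$. The label of $a^*$ is a variable of $\Phi$, since $a^*$ precedes $x$ and does not belong to $\Lambda$. This multiplies the norm by at most $\delta$. Then multiply by the matrix element of the edge $ax$ and sum over the label of $a$. Since $x\ne a^*$, this operation is a contraction by (ii).

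At the end, $\Phi$ is a function of the labels outside $\Lambda'$, of norm at most $\delta^{|\Lambda'|}$. It contains all edges of $T_1$ and all edges at $\Lambda'$. The product $\Psi$ of the remaining edges of $T_2$ is a product over a rooted tree on the same vertices, so its $\ell^2$ norm is at most one. Each of the other $z$ edges is bounded pointwise by $\delta$. The Cauchy--Schwarz inequality for $\Phi$ and $\Psi$ completes the proof.\done

\section{Generation of the even operators on three sites}\label{AppAlg}

The fermion bilinears that link neighboring sites generate all even operators. For spinless fermions with $J\Delta\ne0$, the hopping and pairing terms and their adjoints already span these bilinears.

For Eq.~(\ref{spinful}), choose $J\in SU(2)$ with $J\tau^zJ^{-1}=\tau^x$, and define $\Delta$ by $\Delta J^T=(1+i\tau^z)\,i\tau^y$. Both matrices have the required form. Introduce the spinors $d_x=J^xc_x$ on the sites $x=0,1,2$. The hopping terms become $\mathsf{h}_x=d_x^\dagger d_{x+1}$. The pairing matrix becomes $(1+i\tau^z)i\tau^y$ on the first bond and $(1+i\tau^x)i\tau^y$ on the second. On the first bond the pairing term is
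\begin{align}
\mathsf{p}_0=(1+i)d_{0\uparrow}^\dagger d_{1\downarrow}^\dagger-(1-i)d_{0\downarrow}^\dagger d_{1\uparrow}^\dagger ,
\end{align}
and
\begin{align}
[\mathsf{h}_0,\mathsf{p}_0]=2d_{0\uparrow}^\dagger d_{0\downarrow}^\dagger,\qquad
[d_{0\downarrow}d_{0\uparrow},\mathsf{p}_0]^\dagger=-d_0^\dagger(1+i\tau^z)d_1 .
\end{align}
The generated algebra thus contains $d_0^\dagger\tau^zd_1$. It also contains the commutator of this operator with $\mathsf{h}_0^\dagger$, which is $d_0^\dagger\tau^zd_0-d_1^\dagger\tau^zd_1$. In the same way the second bond gives $d_1^\dagger\tau^xd_1-d_2^\dagger\tau^xd_2$. Repeated commutators of these two operators give all three spin components on site $1$. Commuting the spin components with the hopping and pairing terms, whose spin matrices are invertible, gives all bilinears on both bonds.

\end{document}
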